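# The tail of the condition number and the need for truncation in Jacobi ANOVA least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study the least squares estimator of Jebalia and Karoui. It uses the $M$-dimensional space of polynomials in $d\ge2$ variables with degree at most $N$ ($N\ge2$) and interaction order at most $m$, and $n\ge M$ independent points from a product $\mathrm{Beta}(\alpha+1,\alpha+1)$ law, $\alpha\ge-\frac12$. The condition number of its Gram matrix exceeds $t$ with probability $t^{-\gamma/2+o(1)}$ as $t\to\infty$. For $d\ge(3m+2)N$, we find $\gamma$ exactly at every sample size. It equals the Gaussian value $n-M+1$ up to an explicit transition, and grows with slope at most $1/N$ afterwards. In arbitrary dimension, we determine $\gamma$ within a factor $16$. Finally, let $m\ge2$ and $d\ge6$ (or $d\ge4$ if $\alpha\ge0$). For a bounded regression function and noise of finite positive variance, we show that the untruncated estimator has finite $L^2$-risk if and only if $n\ge M+2$, whatever the degree.

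## 1. Introduction

This work is about the limits of stability of polynomial least squares with an ANOVA structure. Consider the regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are independent, and their law $\mu_\alpha$ has density proportional to $\prod_j(1-x_j^2)^\alpha$ on $I^d=[-1,1]^d$. The errors are i.i.d., centered, independent of the design, and have variance $\sigma^2$. Jebalia and Karoui [1] estimate $f$ by the least squares fit $\widehat f$ in
$$\mathcal P_{N,m,d}=\operatorname{span}\{x^\beta:\beta\in\Lambda\},\qquad \Lambda=\{\beta\in\mathbb N_0^d:\ |\beta|\le N,\ \#\operatorname{supp}\beta\le m\}.$$
This space has dimension $M=\sum_{k\le m}\binom dk\binom Nk$. Let $\psi$ be the vector of its $\mu_\alpha$-orthonormal Jacobi polynomials, and let $G=\frac1n\sum_i\psi(X_i)\psi(X_i)^T$. Theorem 1 of [1] states that, for $0<\delta<1$ and an explicit $D=D(N,\alpha)$,
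$$\mathbb P\Big(\kappa_2(G)>\frac{1+\delta}{1-\delta}\Big)\le2M\exp\Big(-\frac{\delta^2n}{3D^{2m}M}\Big).$$
The right side does not tend to zero as $\delta\to1$, so it controls no moment of $\kappa_2(G)$. Accordingly, as in [2], the risk bound in Theorem 2 of [1] concerns a truncated estimator, which needs a known bound on $|f|$. The best possible tail estimate and the need for truncation are both governed by
$$\gamma=\sup\{r\ge0:\ \mathbb E\,\kappa_2(G)^{r/2}<\infty\}.$$

For an $n\times M$ Gaussian design, this exponent is $n-M+1$, see [3]. For designs with a small ball property, Mourtada [4] bounds the lower tail of $\lambda_{\min}(G)$ with explicit constants. Combined with the Carbery–Wright inequality [5], his result gives $\gamma\ge n/(3N)$ for $\alpha\ge0$ and $n\ge6NM$. Xu and Zhang [6] find necessary sampling rates for stability in probability in one variable. Multivariate Vandermonde matrices with prescribed clusters of nodes are studied in [7, 8]. Negative powers of Vandermonde determinants appear in Berman's Gibbs stability, see [9]. None of these results determines $\gamma$.

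Our main result is that, for $N\ge2$, $d\ge(3m+2)N$ and every $n\ge M$,
$$\gamma=\gamma_*:=\min\Big\{n-M+1,\ \frac{n-m^*}{N},\ \frac{(\alpha+1)n}{N}\Big\},\qquad m^*=\begin{cases}m,&m<N,\\ d,&m=N.\end{cases}\tag{1}$$
Some condition on $d$ is necessary, because in low dimension clusters of points can produce a heavier tail. Taking them into account, we determine $\gamma$ within a factor $16$ for all $d,N\ge2$. We also show that $M+2$ samples are necessary and sufficient for $\widehat f$ to have finite risk when $f$ is bounded, $\sigma>0$, $m\ge2$ and $d\ge6$. These results concern exponents and finiteness. We do not estimate the constants in the tail bounds or the size of the risk.

The proofs use resolution of singularities [10] in the manner of Atiyah [11] and Watanabe [12]. We then differentiate a nearly vanishing polynomial with respect to the parameters of the sample. This idea is borrowed from algebraic geometry, see Ein, Küchle and Lazarsfeld [13]. Section 6 uses an iteration over levels of the kind introduced by De Giorgi [14].

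Section 2 contains the preliminaries. In Section 3, we construct ill-conditioned samples. Section 4 gives three estimates, from which we derive (1) in Section 5 and the bound in arbitrary dimension in Section 6. Section 7 treats the risk, and Section 8 gives two examples.

## 2. Mathematical preliminaries and reduction to power series

Throughout, $d,N\ge2$, $1\le m\le\min(d,N)$, $n\ge M$ and $\alpha\ge-\frac12$. We write
$$q=n-M+1,\qquad\theta=\min(1,\alpha+1),\qquad M_k=\#\{\beta\in\Lambda:|\beta|\le k\}.$$
Let $s_{\min}$ be the smallest singular value of the $n\times M$ matrix $V=(X_i^\beta)$. Since $1\le\lambda_{\max}(G)\le C$, we have $\kappa_2(G)\asymp s_{\min}^{-2}$. In Sections 2 and 3, constants may depend on $n,N,m,d,\alpha$.

### 2.1. Mathematical preliminaries

We need two classical theorems.

**Resolution Theorem** [10, 11]: Let $P$ be a nonzero real polynomial on $\mathbb R^l$. There are an $l$-dimensional real analytic manifold $W$ and a proper analytic map $\pi:W\to\mathbb R^l$ which is an isomorphism over $\{P\ne0\}$. Moreover, every point of $W$ is the center of a chart in which $P\circ\pi$ and $\det d\pi$ are monomials times nonvanishing analytic functions.

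Let $\mathbb K$ be the field of formal series $\sum_rc_ru^r$ with well-ordered support in $\mathbb R$ and coefficients in the fraction field of $\mathbb R[[z_1,\dots,z_{nd}]]$. The valuation $v$ is the least exponent of $u$, and $\mathcal O=\{v\ge0\}$. The valuation of a vector or polynomial is the least valuation of its entries or coefficients. We identify $\mathcal O^\Lambda$ with the polynomials over $\mathcal O$ supported in $\Lambda$.

**Smith Normal Form Theorem:** Invertible row and column operations bring every matrix over $\mathcal O$ to diagonal form, with entries $u^\delta$, $0\le\delta\le\infty$. The sum of the $j$ smallest exponents is the least valuation of a $j\times j$ minor.

This is Gaussian elimination with a pivot of least valuation at each step.

A *lattice* is a finitely generated $\mathcal O$-submodule spanning $\mathbb K^d$. An inclusion of lattices $L\subset L'$ has Smith exponents $\delta_1\ge\dots\ge\delta_d$, and $\delta_1$ is the least number with $u^{\delta_1}L'\subset L$. Its *index* $[L':L]=\sum_j\delta_j$ is the valuation of a determinant, so it is additive along chains of inclusions.

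For a subspace $F$, put $[L':L]_F=[L'\cap F:L\cap F]$. Block triangular bases and exterior powers give, respectively,
$$[L':L]=[L':L]_F+[L'\bmod F:L\bmod F],\qquad[L':L]_F\le\delta_1+\dots+\delta_{\dim F}.\tag{2}$$
In particular, $[L':L]_F$ is nondecreasing in $F$. When $L'=\mathcal O^d$, we write $\operatorname{ind}L$ and $\operatorname{ind}_FL$.

### 2.2. Reduction to power series

**Proposition 1.** *We have $\mathbb E\,\kappa_2(G)^{r/2}<\infty$ if and only if $r<\gamma$, and $\mathbb P(\kappa_2(G)>t)=t^{-\gamma/2+o(1)}$ as $t\to\infty$. Moreover, there are $T>0$, points $x_1,\dots,x_n\in\mathcal O^d$ and $p\in\mathcal O^\Lambda$ such that*
$$v(p)=0,\qquad v(p(x_i))\ge T\quad(1\le i\le n),\qquad\gamma=A/T.\tag{3}$$
*Here, with all terms finite,*
$$A=v\big(\det(\partial x_{ij}/\partial z_l)\big)+\alpha\sum_{i,j}w_{ij},\qquad w_{ij}=v(1-x_{ij}^2).$$

*Proof.* Let $\Delta_j$ be the sum of the squares of the $j\times j$ minors of $V$. For $j\le M$ it is a nonzero polynomial in the sample, and
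$$\Delta_M/\Delta_{M-1}=1/\operatorname{tr}(V^TV)^{-1}\asymp s_{\min}^2.$$
Apply the Resolution Theorem to $\Delta_M\Delta_{M-1}\prod_{i,j}(1-x_{ij}^2)$. By unique factorization, each factor is locally a monomial times a nonvanishing function.

Cover $\pi^{-1}(I^{nd})$ by finitely many small cubical charts, and keep those that meet the preimage of the open cube. In each of them, this preimage is a nonempty union of orthants, up to a null set. On these orthants,
$$s_{\min}\asymp\prod_l|z_l|^{T_l},\qquad\pi^*\mu_\alpha^{\otimes n}\asymp\prod_l|z_l|^{A_l-1}\,dz,$$
with $T_l\ge0$ and $A_l>0$. Some $T_l$ is positive in some chart, since $s_{\min}$ is not bounded below.

Thus $\mathbb Es_{\min}^{-r}$ is finite exactly when $rT_l<A_l$ for all $l$ and all charts. Choose a chart and label its coordinates so that $\gamma=A_1/T_1$. Markov's inequality gives the upper tail estimate. The lower estimate follows by letting $z_1\to0$ while the other coordinates stay away from zero.

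In this chart, replace $z_1$ by $uz_1$ in the Taylor series of $\pi$. This defines $x_1,\dots,x_n\in\mathcal O^d$ with $A=A_1$. Put $T=T_1$. Leading terms of real squares cannot cancel, so $\frac12v(\Delta_j)$ is the least valuation of a $j\times j$ minor of $(x_i^\beta)$. The largest Smith exponent of this matrix is therefore $\frac12v(\Delta_M/\Delta_{M-1})=T$. We take for $p$ the corresponding basis vector. ∎

## 3. Ill-conditioned sampling configurations

We construct samples that lie near a hypersurface, a hyperplane or a face of the cube, or that contain a cluster. Each construction limits any possible tail estimate.

**Proposition 2.** *We have $\gamma\le\gamma_*$. Moreover, for $1\le k\le N$,*
$$\gamma\le\theta d\,(q+M_{k-1})/k.\tag{4}$$

*Proof.* If $s_{\min}\le Cr^k$ with probability at least $cr^l$ for all small $r$, then $\gamma\le l/k$.

*Hypersurfaces.* The polynomial $\det(x_i^\beta)_{i\le M}$ is nonzero and alternating, so it takes both signs at interior configurations. Pass from a generic positive configuration to a generic negative one by replacing one point at a time. One of these replacements changes the sign.

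Hence, for $(X_1,\dots,X_{M-1})$ in some small open set, the determinant as a function of the last point is a polynomial $P\in\mathcal P_{N,m,d}$ that is positive on one fixed interior ball and negative on another. Its norm is bounded above and below, and it vanishes at $X_1,\dots,X_{M-1}$. Every segment joining the two balls contains a zero of $P$, so $\mu_\alpha(|P|\le r)\ge cr$. Placing the other $q$ points in this set gives $\gamma\le q$.

*Hyperplanes.* Restrict $X_1$ to $[-\frac12,\frac12]^d$. Choose an affine function $\ell$ of the first $m^*$ coordinates, with unit gradient, that vanishes at $X_1,\dots,X_{m^*}$. Then $\ell^N\in\mathcal P_{N,m,d}$. The other points all satisfy $|\ell|\le r$ with probability at least $cr^{n-m^*}$. Thus $\gamma\le(n-m^*)/N$.

*Faces.* All points satisfy $1-X_{i1}\le r$ with probability at least $cr^{(\alpha+1)n}$. The polynomial $(1-x_1)^N$ gives $\gamma\le(\alpha+1)n/N$.

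*Clusters.* Let $x_0$ be the origin if $\alpha\ge0$, and a vertex otherwise. The first $q+M_{k-1}$ points lie within distance $r$ of $x_0$ with probability at least $cr^{\theta d(q+M_{k-1})}$. The polynomials $(x-x_0)^\beta$ with $\beta\in\Lambda$ and $|\beta|\ge k$ span a subspace of $\mathcal P_{N,m,d}$ of dimension $M-M_{k-1}$. Some unit element of this subspace vanishes at the other $M-M_{k-1}-1$ points, and it is $O(r^k)$ on the cluster. ∎

## 4. Three estimates for a degenerating sample

We now bound $A/T$ from below. Comparing densities shows that $\gamma$ is nondecreasing in $\alpha$, and the lower bounds we seek are the same for all $\alpha\ge0$. In proving them, we may therefore assume that $-\frac12\le\alpha\le0$, so that $\theta=1+\alpha$.

Fix the data (3), and let $p_N$ be the homogeneous part of $p$ of degree $N$. If $v(p_N)=0$, choose $e\in\mathbb R^d$ with $v(p_N(e))=0$, and divide $p$ by a unit so that $p_N(e)=1$. Otherwise, normalize a unit coefficient of $p$ to be $1$. In both cases, $\chi(p)=1$ for a real linear functional $\chi$.

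Let $\mathcal D=\bigoplus_l\mathcal O\,\partial/\partial z_l$. These derivations kill all powers of $u$, do not decrease valuations, and are closed under commutators. For a polynomial $h$, the notation $Dh$ means that $D$ acts on the coefficients. Thus
$$D(h(x))=(Dh)(x)+\nabla h(x)\cdot Dx.\tag{5}$$

Apply the Smith theorem to the map $D\mapsto Dp\in\ker\chi$. We get a basis $D_1,\dots,D_{nd}$ of $\mathcal D$ and a basis $h_0=p,h_1,\dots,h_{M-1}$ of $\mathcal O^\Lambda$ such that
$$D_ap=u^{\tau_a}h_a\quad(1\le a<M),\qquad D_ap=0\quad(a\ge M).$$
Here $0\le\tau_1\le\tau_2\le\cdots$, and we set $\tau_a=\infty$ for $a\ge M$. Put
$$t_a=\min(\tau_a,T),\qquad\mathcal D_t=\{D\in\mathcal D:v(Dp)\ge t\}\quad(0\le t\le T).$$

Differentiating $1-x_{ij}^2$ shows that $v(Dx_{ij})\ge w_{ij}$, since $x_{ij}$ is a unit whenever $w_{ij}>0$. Hence
$$v(u^{\alpha w_{ij}}Dx_{ij})\ge\theta\,v(Dx_{ij})\ge0.\tag{6}$$
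Define lattices $L_i(t)\subset\mathcal O^d$ and their indices by
$$L_i(t)=\{(u^{\alpha w_{ij}}Dx_{ij})_{j\le d}:D\in\mathcal D_t\},\qquad\Phi_i(t)=\operatorname{ind}L_i(t),\qquad\Phi(t)=\min_i\Phi_i(t).$$
These functions are nondecreasing. The unweighted index $\Phi_i^0(t)=\operatorname{ind}(\mathcal D_tx_i)$ is at least $\sum_jw_{ij}$, so
$$\Phi_i(t)=\Phi_i^0(t)+\alpha\sum_jw_{ij}\ge\theta\,\Phi_i^0(t).\tag{7}$$
One may think of $u^{\Phi_i(t)}$ as the measure of the region left to the $i$-th point once $p$ is known to accuracy $u^t$.

**Lemma 1.** *We have $A\ge\sum_{a=1}^n\Phi(t_a)$. The last $q$ terms of this sum equal $\Phi(T)$.*

*Proof.* The number $A$ is the valuation of the determinant of $(u^{\alpha w_{ij}}D_ax_{ij})$. Expand this determinant along its $n$ blocks of $d$ rows. Each term corresponds to a partition of the columns into sets $J_1,\dots,J_n$ of size $d$. With $a_i=\min J_i$, the columns of the $i$-th factor lie in $L_i(t_{a_i})$, so this factor has valuation at least $\Phi(t_{a_i})$. The $a_i$ are distinct and $a\mapsto\Phi(t_a)$ is nondecreasing, which gives the bound. ∎

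The second lemma is an algebraic form of Markov's inequality for polynomials.

**Lemma 2.** *Let $y$ consist of linearly independent real linear forms evaluated at $x_i$. Let $h$ be a polynomial over $\mathcal O$ with $v(h(y))\ge r$ and $v(Dh)\ge r$ for all $D\in\mathcal D_t$. If $e_1,\dots,e_k$ are nonzero real vectors with $u^\rho e_l\in\mathcal D_ty$, then*
$$v\big(\partial_{e_1}\cdots\partial_{e_k}h(y)\big)\ge r-k\rho.$$
*In particular, $v(h)\ge r-\deg h\cdot\operatorname{ind}(\mathcal D_ty)$.*

*Proof.* For $k=1$, apply (5) with $Dy=u^\rho e_1$. Since $\rho\ge0$, the polynomial $\partial_{e_1}h$ satisfies the hypotheses with $r-\rho$ in place of $r$, and we iterate. For the last assertion, take $\rho=\operatorname{ind}(\mathcal D_ty)$ and the coordinate directions, and use Taylor's formula at $y$. ∎

Applied to $p$, Lemma 2 and (7) give
$$\Phi(t)\ge\theta t/N.\tag{8}$$
With Lemma 1, this yields $\gamma\ge\theta q/N$. To recover the factor $N$, we must show that many of $t_1,\dots,t_{M-1}$ are large when $\Phi(T)<T$. The next lemma does this.

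**Lemma 3.** *Fix $0<t\le T$ and $i$ with $\Phi_i(t)=\Phi(t)$. Let $\delta_1\ge\dots\ge\delta_d$ be the Smith exponents of $L_i(t)\subset\mathcal O^d$. For $s\le t$, let $\omega(s)$ be the largest Smith exponent of $L_i(t)\subset L_i(s)$. Put $g_0=t$ and, for $1\le a<M$,*
$$g_a=(t-t_a-\omega(t_a))_+\ \text{ if }t_a\le t,\qquad g_a=0\ \text{ otherwise}.$$
*Then for every $B\subset\Lambda$ there is $J\subset\{0,\dots,M-1\}$ with $|J|=|B|$ and*
$$\sum_{a\in J}g_a\le\frac1\theta\sum_{\beta\in B}\beta\cdot\delta.\tag{9}$$
*Moreover,*
$$\omega(s)\le\delta_1,\qquad\omega(s)\le\Phi(t)-\Phi(s).\tag{10}$$

*Proof.* The bounds (10) follow from $L_i(s)\subset\mathcal O^d$ and $\omega(s)\le[L_i(s):L_i(t)]=\Phi(t)-\Phi_i(s)$.

Write $x=x_i$. Perform Gaussian elimination on $L_i(t)$ with pivots of least valuation. After a permutation of the coordinates, which preserves $\Lambda$, we obtain $E_1,\dots,E_d\in\mathcal D_t$ with
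$$E_jx_{il}=0\quad(l>j),\qquad E_jx_{ij}=u^{\rho_j},\qquad\rho_j+\alpha w_{ij}=\delta_j.$$
By (6), $\rho_j\le\delta_j/\theta$.

Put $E^\beta=E_d^{\beta_d}\cdots E_1^{\beta_1}$ and $Z=(x^\beta)_{\beta\in\Lambda}$, so that $\langle h,Z\rangle=h(x)$. We have $E^\beta x^\beta=\beta!\,u^{\beta\cdot\rho}$. Also $E^\beta x^{\beta'}=0$ whenever $\beta'$ precedes $\beta$ lexicographically. Hence the matrix with rows $E^\beta Z$, $\beta\in B$, has a triangular maximal minor of valuation $\sum_B\beta\cdot\rho$.

Since the $h_a$ form a basis of $\mathcal O^\Lambda$, the matrix $(\langle h_a,E^\beta Z\rangle)$ has a maximal minor of at most this valuation. It therefore suffices to prove that
$$v\langle h_a,E^\beta Z\rangle\ge g_a.\tag{11}$$

Suppose that a module $\mathcal W\subset\mathcal O^\Lambda$ is stable under $\mathcal D_t$, and that $v\langle h,Z\rangle\ge r$ for all $h\in\mathcal W$. Induction with the identity
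$$\langle h,EZ'\rangle=E\langle h,Z'\rangle-\langle Eh,Z'\rangle$$
gives $v\langle h,E^\beta Z\rangle\ge r$ for all $h\in\mathcal W$ and all $\beta$. Taking $\mathcal W=\mathcal Op+u^t\mathcal O^\Lambda$ and $r=t$ proves (11) for $a=0$.

If $t_a\ge t$, then $g_a=0$ and there is nothing to prove. Otherwise, put $s=t_a=\tau_a$ and $\mathcal W=\mathcal D_sp+u^t\mathcal O^\Lambda$. For $D\in\mathcal D_s$ and $E\in\mathcal D_t$, we have $[E,D]\in\mathcal D_s$ and
$$E(Dp)=[E,D]p+D(Ep)\in\mathcal W.$$
So $\mathcal W$ is stable.

Given $D\in\mathcal D_s$, choose $E\in\mathcal D_t$ with $Ex=u^{\omega(s)}Dx$. Identity (5) for $E$ gives $v(\nabla p(x)\cdot Ex)\ge t$. The same identity for $D$ then gives $v((Dp)(x))\ge t-\omega(s)$. We may thus take $r=t-\omega(s)$. Since $u^sh_a\in\mathcal W$ and all pairings lie in $\mathcal O$, (11) follows. ∎

## 5. The exact tail exponent in high dimension

At the transition in (1), a generic hypersurface and the $N$-th power of an affine function give the same exponent. We can therefore afford no loss on either of them. The next lemma measures by a number $b$ how close $p$ is to such a power, and improves (8) beyond the level $Nb$.

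**Lemma 4.** *There are numbers $0\le b_0\le b\le T/N$ and a coordinate plane $F$ such that, with $\varphi=b+\alpha b_0$, the following hold.*

1. *At most $m^*$ indices $a\ge1$ satisfy $t_a<b$.*
2. *$\Phi(t)\ge\theta b_0$ for all $t$.*
3. *For $b\le t\le T$ and all $i$, we have $\operatorname{ind}_FL_i(t)\ge\varphi$ and*
$$\Phi_i(t)\ge\varphi+\theta\,\frac{(t-Nb)_+}{N-1}.\tag{12}$$

*Proof.* If $v(p_N)>0$, take $b=b_0=0$. At each $x_i$, some derivative of $p$ of order at most $N-1$ is a unit. Lemma 2 and (7) then give (12), and the other claims are trivial.

Assume now that $p_N(e)=1$. Let $x'$ consist of $d-1$ independent real linear forms vanishing on $e$. Completing the $N$-th power, write
$$p=\ell^N+\sum_{k=2}^Nc_k(x')\,\ell^{N-k},\qquad\ell=\ell_0+\sum_j\ell_jx_j,\quad\partial_e\ell=1,\quad\deg c_k\le k.$$
The coefficients of $\ell$ and of the $c_k$ are real polynomials in those of $p$. Hence $v(D\ell)\ge t$ and $v(Dc_k)\ge t$ for $D\in\mathcal D_t$. Label the coordinates so that $0=v(\ell_1)\le v(\ell_2)\le\cdots\le v(\ell_d)$, and put
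$$b=\min\Big\{\frac TN,\ \min_k\frac{v(c_k)}k\Big\},\qquad U=\{j\ge1:v(\ell_j)<b\}.$$

Comparing valuations in the expansion of $p$ gives two facts. First, $v(\ell(x_i))\ge b$ for all $i$, since otherwise $v(p(x_i))=Nv(\ell(x_i))<T$. Second, if $|\beta|=N$ and $\operatorname{supp}\beta\subset U$, then the coefficient $p_\beta$ satisfies
$$v(p_\beta)=\sum_j\beta_j\,v(\ell_j).\tag{13}$$
Indeed, each term coming from $c_k\ell^{N-k}$ replaces $k$ factors of valuation less than $b$ by one of valuation at least $kb$.

*Step 1: the first claim.* We may assume $b>0$. If $m<N$, then $|U|\le m$, because otherwise (13) produces a monomial of $p$ in $m+1$ variables. So $|U|\le m^*$ in all cases.

Modulo $u^b$, we have $Dp\equiv N\ell^{N-1}D\ell$. Here $D\ell$ is, modulo $u^b$, an affine function of the variables in $U$, and it satisfies the constraint $\partial_eD\ell=0$. This constraint is nontrivial on such functions, because $\partial_e\ell=1$. Thus $\mathcal Dp$ lies, modulo $u^b$, in the $\mathcal O$-span of at most $m^*$ polynomials.

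For each $a$ with $\tau_a<b$, the $\mathbb K$-span of these polynomials contains $h_a$ plus a polynomial of positive valuation. These vectors are linearly independent, so there are at most $m^*$ of them.

*Step 2: the unweighted estimate.* Fix $i$ and $t\ge b$. Let $\rho_j$ be the index of $\mathcal D_tx_i$ along the $j$-th coordinate axis. Apply Lemma 2 to $\ell$, and also to $p$ together with (13). We get
$$\rho_j\ge r_t-v(\ell_j)\quad(j\in U),\qquad r_t:=\max(b,t/N).\tag{14}$$
In particular, $\rho_1\ge b$. We claim that
$$\Phi_i^0(t)\ge b+\frac{(t-Nb)_+}{N-1}.\tag{15}$$
Only the case $t>Nb$ needs proof, and then $v(c_k)=kb$ for some $k$.

By (2), $\Phi_i^0(t)=\rho+\rho'$, where $\rho$ is the index along $e$ and $\rho'=\operatorname{ind}(\mathcal D_tx_i')$. Lemma 2 gives $v(\partial_e^lp(x_i))\ge t-l\rho$. For $l=N$ this reads $\rho\ge t/N$, so
$$r:=t-(N-1)\rho\le t/N\le\rho.$$
In the monic polynomial $y\mapsto p(x_i+ye)$, the coefficient of $y^{N-l}$, $l\ge1$, therefore has valuation at least $r+(l-1)\rho\ge lr$. Give this coefficient weight $l$. Then $c_k(x_i')$ is a weighted homogeneous polynomial of weight $k$ in these coefficients, so $v(c_k(x_i'))\ge kr$.

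Since $kr\le t$, Lemma 2 applies to $c_k$ and gives $kb\ge kr-k\rho'$. Consequently,
$$\rho+\rho'\ge\rho+(r-b)_+\ge\rho+\frac{r-b}{N-1}=\frac{t-b}{N-1},$$
which is (15).

*Step 3: the weight.* Let $F$ be the plane of the first two coordinates, and put
$$b_0=\min\{b,\ v(\ell_2),\ w_{11},\dots,w_{n1}\}.$$
The second claim follows from (7). If $b_0=b$, then $\varphi=\theta b$. In that case (12) follows from (7) and (15), and $\operatorname{ind}_FL_i(t)\ge\theta\rho_1\ge\varphi$.

Suppose that $b_0<b$. We show that
$$\Phi_i(t)\ge\operatorname{ind}_FL_i(t)\ge r_t+\alpha b_0.\tag{16}$$

If $b_0<v(\ell_2)$, the relations $v(\ell(x_i))\ge b$ imply $v(x_{i1}-x_{i'1})>b_0$ for all $i,i'$. So every $w_{i1}$ equals $b_0$, and the first axis alone contributes $\rho_1+\alpha b_0\ge r_t+\alpha b_0$.

If $b_0=v(\ell_2)$, then by (2) the index $\operatorname{ind}_F(\mathcal D_tx_i)$ is at least $\rho_1+w_{i2}$, and also at least $\rho_2+w_{i1}$. Average these bounds with weights $\theta$ and $1-\theta$, and use (14) and $\theta\ge\frac12$:
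$$\operatorname{ind}_FL_i(t)\ge\theta\rho_1+(1-\theta)\rho_2+(2\theta-1)w_{i2}\ge r_t+\alpha b_0.$$
This proves (16), and hence $\operatorname{ind}_FL_i(t)\ge\varphi$.

Finally, keep the $x_i$ and $p$ fixed, and let $\alpha$ vary in $[-\frac12,0]$ in the definition of $L_i(t)$. The arguments above hold for each value, and both sides of (12) are affine in $\alpha$. At $\alpha=0$, (12) is (15). At $\alpha=-\frac12$, it follows from (16), because $1/N\ge1/(2(N-1))$. ∎

**Theorem 1.** *Let $N\ge2$, $1\le m\le N$, $\alpha\ge-\frac12$ and $d\ge(3m+2)N$. Then, for every $n\ge M$,*
$$\gamma=\min\Big\{n-M+1,\ \frac{n-m^*}N,\ \frac{(\alpha+1)n}N\Big\}.$$

*Proof.* By Propositions 1 and 2, we must prove that $A\ge\gamma_*T$. With the notation of Lemma 4, put
$$T'=T-Nb,\qquad\Psi=\Phi(T)-\varphi.$$
Let $\Psi_a=\Phi(t_a)-\varphi\ge0$ if $a\ge1$ and $t_a\ge b$. Let $\Psi_a=0$ for all other indices, including $a=0$. Since $\varphi=\theta b_0+(b-b_0)$, Lemmas 1 and 4 give
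$$A\ge n\theta b_0+(n-m^*)(b-b_0)+\sum_{a=1}^n\Psi_a\ge\gamma_*Nb+q\Psi+\sum_{a<M}\Psi_a.$$
It remains to show that
$$q\Psi+\sum_{a<M}\Psi_a\ge\gamma_*T'.\tag{17}$$
This is clear if $\Psi\ge T'$. By (12), we may therefore assume that $\theta T'/N\le\Psi<T'$.

Apply Lemma 3 with $t=T$ and $B=\{\beta\in\Lambda:\beta_1=\beta_2=\beta_3=0\}$. Put
$$\zeta=\sum_{j\ge4}\delta_j,\qquad\eta=\frac N{\theta(d-3)}\le1,\qquad Q=\frac{N-1}\theta-1+\eta>0.$$
By symmetry, for $j\ge4$ the average of $\beta_j$ over $B$ is at most $N/(d-3)$. So (9) becomes
$$\sum_{a\in J}(g_a-\eta\zeta)\le0.\tag{18}$$
We claim that every $0\le a<M$ satisfies
$$g_a-\eta\zeta\ge T'-\Psi-Q\Psi_a.\tag{19}$$

If $a=0$ or $t_a<b$, then $g_a\ge T-b-\delta_1$. Since $\varphi\le b$ and $N\ge2$, we get
$$g_a-\eta\zeta\ge T-b-\Phi(T)\ge T'-\Psi.$$

Now let $t_a\ge b$. There is a line along which $L_i(T)\subset L_i(t_a)$ has index $\omega(t_a)$. Let $F'$ be the sum of this line and $F$. By (2) and Lemma 4,
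$$\delta_1+\delta_2+\delta_3\ge\operatorname{ind}_{F'}L_i(t_a)+[L_i(t_a):L_i(T)]_{F'}\ge\varphi+\omega(t_a).$$
Thus $\omega(t_a)+\zeta\le\Psi$, while (10) gives $\omega(t_a)\le\Psi-\Psi_a$. Averaging with weights $\eta$ and $1-\eta$ yields
$$\omega(t_a)+\eta\zeta\le\Psi-(1-\eta)\Psi_a.$$
Moreover, (12) gives $t_a\le Nb+(N-1)\Psi_a/\theta$. Inserting both bounds in $g_a\ge T-t_a-\omega(t_a)$ proves (19).

From (18) and (19), we obtain $\sum_{a<M}\Psi_a\ge|B|(T'-\Psi)/Q$. A given coordinate is nonzero for at most a fraction $m/d$ of $\Lambda$. The hypothesis on $d$ therefore gives
$$\frac Q{N/\theta-1}=1-\frac{1-N/(d-3)}{N-\theta}\le1-\frac1N+\frac2d\le1-\frac{3m}d\le\frac{|B|}M.$$
Hence the left side of (17) is at least
$$q\Psi+\frac{M-1}{N/\theta-1}\,(T'-\Psi).$$
This expression is affine in $\Psi$. It equals $qT'$ at $\Psi=T'$, and $\theta nT'/N$ at $\Psi=\theta T'/N$. Both values are at least $\gamma_*T'$, which proves (17). ∎

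**Remark 1.** Under the hypotheses of Theorem 1, an estimate $\mathbb P(\kappa_2(G)>t)\le Ct^{-r}$ holds for every $r<\gamma_*/2$ and for no $r>\gamma_*/2$. For $\alpha\ge0$, the exponent is the Gaussian one exactly when $n\le(N(M-1)-m^*)/(N-1)$.

## 6. The tail exponent in arbitrary dimension

Without a condition on $d$, we apply Lemma 3 at several levels. For $y>0$, put
$$S(y)=\sum_{\beta\in\Lambda}\Big(1-\frac{|\beta|}y\Big)_+,$$
and set $S(0)=0$. Let $S_1(y)$ be the same sum restricted to $\beta_1=0$. For integers $k\ge1$, define
$$R(k)=\max\{S_1(\theta k(d-1)),\ S(\theta(k-1)d)\}.$$

**Proposition 3.** *With $k$ ranging over the numbers $1,2,4,\dots$ smaller than $N/\theta$,*
$$\gamma\ge\min\Big\{q,\ \min_k\frac{q+R(k)}{4k-1}\Big\}.$$

*Proof.* Let $0<t\le T$, and suppose that $s=t-k\Phi(t)>0$. By (8), $k<N/\theta$. We first show that the number $H$ of indices $1\le a<M$ with $t_a\ge s$ is at least $R(k)$.

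In Lemma 3, put $w=k\Phi(t)-\delta_1$. Then
$$w\ge(k-1)\sum_j\delta_j,\qquad w\ge k\sum_{j\ge2}\delta_j.\tag{20}$$
By (10), $g_a>w$ whenever $a=0$ or $t_a<s$.

If $w=0$, then $k=1$ and $\delta_2=\dots=\delta_d=0$. Inequality (9) with $B=\{\beta\in\Lambda:\beta_1=0\}$ gives $H\ge|B|\ge R(1)$.

If $w>0$, take $B=\{\beta\in\Lambda:\beta\cdot\delta\le\theta w\}$. Then (9) gives $(|B|-H)w\le\theta^{-1}\sum_B\beta\cdot\delta$, that is,
$$H\ge\sum_{\beta\in\Lambda}\Big(1-\frac{\beta\cdot\delta}{\theta w}\Big)_+.$$
Average over all permutations of the coordinates, and use Jensen's inequality with the first bound in (20). This gives $H\ge S(\theta(k-1)d)$. Keeping only the terms with $\beta_1=0$, permuting the other coordinates and using the second bound gives $H\ge S_1(\theta k(d-1))$.

Now set $s_0=T$ and $s_{\nu+1}=s_\nu-2^\nu\Phi(s_\nu)$. By (8), there is a last index $\nu^*$ with $s_{\nu^*}>0$. Put $\Phi(s_{\nu^*+1})=0$, and for $0\le\nu\le\nu^*$ let
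$$y_\nu=\Phi(s_\nu)-\Phi(s_{\nu+1})\ge0,\qquad H_\nu=\#\{1\le a\le n:t_a\ge s_\nu\}.$$
We have $H_0\ge q$ and, by the first part, $H_\nu\ge q+R(2^{\nu-1})$ for $\nu\ge1$. Lemma 1 and summation by parts give
$$A\ge\sum_\nu H_\nu y_\nu,\qquad T\le\sum_\nu2^\nu\Phi(s_\nu)=\sum_\nu(2^{\nu+1}-1)y_\nu.$$
Therefore $A/T\ge\min_\nu H_\nu/(2^{\nu+1}-1)$, which is the claim. ∎

**Theorem 2.** *Let $d,N\ge2$, $1\le m\le\min(d,N)$, $\alpha\ge-\frac12$ and $n\ge M$. Put*
$$\Gamma=\theta\min\Big\{\frac nN,\ \min_{1\le k\le N}\frac{d\,(q+M_{k-1})}k\Big\}.$$
*Then*
$$\min\{q,\Gamma/16\}\le\gamma\le\min\{q,\Gamma\}.$$
*In particular, $\gamma=n-M+1$ whenever $16q\le\Gamma$.*

*Proof.* The upper bound follows from Proposition 2.

For the lower bound, we first check that $R(k)\ge S(\theta kd/2)$. This is clear for $k\ge2$. For $k=1$, note that among the indices of degree $j$, a fraction at least $1-j/d$ has $\beta_1=0$. The claim then follows from
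$$\Big(1-\frac jd\Big)\Big(1-\frac j{\theta(d-1)}\Big)\ge1-\frac{2j}{\theta d},\qquad1\le j\le\frac{\theta d}2.$$

Next, the definition of $\Gamma$ gives $q+M_{\lfloor r\rfloor}\ge\Gamma r/(\theta d)$ for $0\le r\le dN$. Indeed, use $k=\lfloor r\rfloor+1$ if $r<N$, and $q+M>n$ otherwise. So, for $0<y\le dN$,
$$q+S(y)=\frac1y\int_0^y(q+M_{\lfloor r\rfloor})\,dr\ge\frac{\Gamma y}{2\theta d}.$$
Thus $q+R(k)\ge\Gamma k/4$ for $k<N/\theta$, and Proposition 3 applies. ∎

**Remark 2.** With constants depending only on $m$, Theorem 2 reads
$$\gamma\asymp_m\min\Big\{q,\ \ d^2q^{1-1/m}+\frac qN,\ \ \frac nN\Big\}.$$
To see this, use $M_j\le1+m(dj)^m$, and $M_j\ge(dj/m^2)^m$ for $m\le j\le N$. The terms $d(q+M_{k-1})/k$ are at least $q$ when $k\le m$. When $k>m$, they are at least $q/N$ and, by the weighted arithmetic-geometric mean inequality, at least $c_md^2q^{1-1/m}$. Conversely, take $k=\lceil q^{1/m}/d\rceil$ if $q\le(dN)^m$, and use $n\le(m+1)q$ otherwise.

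**Remark 3.** Formula (1) fails for some $n$ when $d\le c_mN^{1-1/m}$, with $c_m>0$ small enough. Indeed, we then have $2d\le N$ and $4NM_{2d-1}\le M$. Take $q=2M_{2d-1}$. Then $q\le n/(2N)$, so $\gamma_*=q$, whereas (4) with $k=2d$ gives $\gamma\le3q/4$. We have not located the least dimension from which (1) holds for all $n$.

## 7. $L^2$-risk of the untruncated estimator

We now decide when the truncation in [1] is needed for the risk to be finite.

**Theorem 3.** *Let $f$ be bounded and $0<\sigma<\infty$. Then $\mathbb E\|\widehat f-f\|^2_{L^2(\mu_\alpha)}$ is finite if and only if $\gamma>2$. Suppose in addition that $m\ge2$, and that either $d\ge6$, or $d\ge4$ and $\alpha\ge0$. Then, for every degree $N\ge m$, the risk is finite if and only if $n\ge M+2$.*

*Proof.* The coefficient vector $\widehat c$ of $\widehat f$ satisfies
$$|\widehat c|^2\le\lambda_{\min}(G)^{-1}\,\frac1n\sum_iY_i^2,$$
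and its covariance given the design is $\sigma^2G^{-1}/n$. So the risk is finite exactly when $\mathbb E\lambda_{\min}(G)^{-1}$ is finite. By Proposition 1, this means $\gamma>2$.

If $n\le M+1$, then $\gamma\le q\le2$. Now let $q\ge3$. By Proposition 3, it suffices to show that $R(k)>8k-5$ for $k=1,2,4,\dots$ below $N/\theta$. Since $\gamma$ is nondecreasing in $\alpha$, we need only treat two cases.

*Case $\alpha=0$, $d\ge4$.* In three coordinates, there are $3j$ indices of degree $j\ge1$ with at most two nonzero entries. Since $k+1\le N$,
$$R(k)\ge1+\sum_{j=1}^{k+1}3j\Big(1-\frac j{3k}\Big)=1+(k+1)(k+2)\,\frac{7k-3}{6k}.$$
The right side equals $5$ for $k=1$ and $12$ for $k=2$. For $k\ge3$, it is at least $k^2+3k+3>8k-5$.

*Case $\alpha=-\frac12$, $d\ge6$.* In five coordinates, there are $10j-5$ such indices, so
$$R(k)\ge1+\sum_{j=1}^N(10j-5)\Big(1-\frac{2j}{5k}\Big)_+.$$
The terms $j\le2$ give $R(1)\ge7$ and $R(2)\ge14$. For $k=2l\ge4$, we have $l+1\le N$, and the terms $j\le l+1$ give
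$$R(k)\ge1+\tfrac72(l+1)^2>16l-5.\qquad∎$$

**Remark 4.** For Gaussian noise, the minimax risk over all $f\in\mathcal P_{N,m,d}$ equals $\sigma^2\,\mathbb E\operatorname{tr}(G^{-1})/n$, by [4, Theorem 1]. Hence, when $\gamma\le2$, no estimator has finite worst-case risk on this space. Some lower bound on $d$ is also needed in Theorem 3. For $d=m=N=2$, $\alpha=-\frac12$ and $n=M+2=8$, Proposition 2 gives $\gamma\le2$.

## 8. Examples

The values below are computed from the formulas above. No simulation is involved.

**Example 1:** Take $m=2$, $N=3$ and $d=24$, so that $M=901$. Theorem 1 gives the following values of $\gamma$.

| $n$ | 901 | 903 | 1080 | 1349 | 1800 |
|---|---|---|---|---|---|
| $\alpha\ge0$ | 1 | 3 | 180 | 449 | 1798/3 |
| $\alpha=-\frac12$ | 1 | 3 | 180 | 1349/6 | 300 |

The transition occurs at $n=1349$ for $\alpha\ge0$, and at $n=1080$ for $\alpha=-\frac12$. The bound derived from [4] starts only at $n=16218$. The choice $\alpha=-\frac12$, recommended in [1] for its typical conditioning, has the heavier extreme tail as soon as $n>1080$.

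**Example 2:** Take $m=2$, $d=4$, $N=70$ and $\alpha=0$. Then $M_j=3j^2+j+1$ for $j\le70$, and $M=14771$. By Theorem 3, the untruncated estimator has finite risk from $n=14773$ on. For $n=14970$, formula (1) would give $200$, but (4) with $k=8$ gives $\gamma\le177.5$. Here a cluster of $355$ points is a more likely cause of extreme ill-conditioning than any of the three configurations behind (1).
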